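# The Leading Constant of Exponential Weights in Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Rigollet, Xia and Zhang proved that exponential weights on affine estimators of a Gaussian mean, at a large enough temperature $\lambda$, satisfy with high probability an oracle inequality with leading constant $1+128\sigma^2/(3\lambda)$. We study how far this constant can be lowered, in the worst case over priors and over estimators whose matrices are positive semidefinite with norm at most $V$. An example based on the random energy model shows that the optimal constant exceeds one at every temperature and every confidence level. For $\lambda>2\sigma^2$ and $\lambda\ge 3V\sigma^2$, the infimum of the constants valid at all confidence levels is exactly $\lambda/(\lambda-2\sigma^2)$. With Mallows' penalty in the weights, it is $\lambda/(\lambda-4\sigma^2)$ for $\lambda>4\sigma^2$ and $V>0$. At a fixed confidence level $1-\delta\ge1/2$, one gains a logarithmic factor and no more: for fixed $V$ and $\lambda\to\infty$, the optimal constant exceeds one by an amount of order $\sigma^2\log(1/\delta)/(\lambda\log(\lambda/\sigma^2))$.

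## 1. Introduction

The Gaussian Mean Model (GMM) consists of one observation $Y\sim\mathcal N(\mu,\sigma^2I_n)$ with unknown mean and known variance. In model selection aggregation, one is given candidates $\hat\mu_1,\dots,\hat\mu_M$ and a prior $\pi$ on them, and tries to do as well as the best candidate. The most familiar method averages the candidates with exponential weights at a temperature $\lambda$. For deterministic candidates $\mu_j$ and $\lambda\ge4\sigma^2$, it satisfies the sharp oracle inequality [LB06, DT08]
$$
\mathbb E\|\hat\mu^{\mathsf{EW}}-\mu\|^2\le\min_j\Big\{\|\mu_j-\mu\|^2+\lambda\log\frac1{\pi_j}\Big\}.\tag{1.1}
$$
Dalalyan and Salmon [DS12] obtained inequalities of this kind for affine estimators $\hat\mu_j=A_jY+b_j$.

With high probability, the leading constant one is attained by a different method, $Q$-aggregation [DRZ12, DRXZ14, Bel18]. For exponential weights, Dai, Rigollet, Xia and Zhang [DRXZ14, Theorem 2] proved a weak oracle inequality. If the $A_j$ are positive semidefinite with norm at most $V$ and $\lambda\ge4\sigma^2(16\vee5V)$, then with probability at least $1-\delta$,
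$$
\|\hat\mu^{\mathsf{EW}}-\mu\|^2\le\min_j\Big\{\Big(1+\frac{128\sigma^2}{3\lambda}\Big)\|\hat\mu_j-\mu\|^2+8\sigma^2\operatorname{Tr}(A_j)+3\lambda\log\frac1{\delta\pi_j}\Big\}.\tag{1.2}
$$
For $V\le1$, Montuelle and Le Pennec [MLP18] lowered the constant to $1+(8+o(1))\sigma^2/\lambda$ as $\lambda\to\infty$, and allowed sub-Gaussian noise.

The lower bounds that we know of do not decide whether the constant must stay away from one at a given temperature. The closest is [DRZ12, Proposition 2.1]. There, the best candidate has loss $\sigma^2n$, and exponential weights lose an additional $\sigma^2\sqrt n/4$ with constant probability. This is compatible with any leading constant larger than one. Related bounds for random design and the uniform prior appear in [LM13, HRW26].

We show that the additional loss can be of order $n$, even though a candidate with loss of order $n$ has prior mass $1/2$. This happens at every fixed temperature, and with any prescribed probability less than one. It is in contrast with (1.1), which bounds the expected excess loss in the same example by $\lambda\log2$. We then match the example with two upper bounds. The first gives the exact leading constant when all confidence levels must be covered, as in (1.2). The second shows that a smaller constant is available at a given confidence level. Its proof rests on a bound for the probability that the weights concentrate near a single point, which holds for every prior and every family of the above kind.

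Section 2.1 contains the example, and sections 2.2 and 2.3 contain the two matching results. They are proved in Appendix A. The bound on the concentration of the weights is in Appendix B, and two technical lemmas are in Appendix C.

**Notation.** We write $[M]=\{1,\dots,M\}$ and $x_+=x\vee0$, with $c/0=\infty$ for $c>0$. The Euclidean, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_*$. The Kullback–Leibler divergence is $\mathcal K(\theta,\pi)=\sum_j\theta_j\log(\theta_j/\pi_j)$. Priors have positive entries. Throughout,
$$
\tau=\frac{2\sigma^2}{\lambda},\qquad\psi(a)=a(2-a).
$$

## 2. Exponential weights in deviation

Write $Y=\mu+\xi$, and let $\hat\mu_j=A_jY+b_j$, $j\in[M]$, where $A_j$ and $b_j$ are deterministic. We work under the assumption of [DRXZ14].

**Condition 1.** The matrices $A_j$ are symmetric positive semidefinite, and $\|A_j\|_{\mathsf{op}}\le V$.

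The case $V=0$ is that of deterministic candidates. The exponential weights are
$$
\hat\theta_j\propto\pi_j\exp\Big(-\frac{\|Y-\hat\mu_j\|^2+C_j}{\lambda}\Big).
$$
We denote the aggregate $\sum_j\hat\theta_j\hat\mu_j$ by $\hat\mu^{\mathsf{EW}}$ when $C_j=4\sigma^2\operatorname{Tr}(A_j)$, as in [DRXZ14]. We denote it by $\tilde\mu^{\mathsf{EW}}$ when $C_j=2\sigma^2\operatorname{Tr}(A_j)$ is Mallows' penalty, as in [DS12].

Call $K\ge0$ *valid* for $(V,\lambda,\delta)$ if there is a finite $C=C(K,V,\lambda/\sigma^2,\delta)$ with the following property. For all $n,M,\mu,\pi$ and every family satisfying Condition 1, with probability at least $1-\delta$,
$$
\|\hat\mu^{\mathsf{EW}}-\mu\|^2\le\min_{j\in[M]}\Big\{K\|\hat\mu_j-\mu\|^2+C\sigma^2\Big(\operatorname{Tr}(A_j)+\log\frac e{\pi_j}\Big)\Big\}.\tag{2.1}
$$
The *optimal leading constant* $K_V(\lambda,\delta)$ is the infimum of the valid $K$, with $\inf\emptyset=\infty$. It is nondecreasing in $V$. We define $\tilde K_V(\lambda,\delta)$ in the same way for $\tilde\mu^{\mathsf{EW}}$. Since $C$ is unrestricted, a lower bound on $K_V$ cannot be avoided by enlarging the constants in the remainder term.

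### 2.1. An excess loss of linear order

**Theorem 1.** *Fix $\lambda>0$, $a,\eta\in(0,1)$, and $r\in[0,1]$ with $r>1-\tau\psi(a)$. Let $\mu=0$. There exist $\rho>0$ and, for every $n\ge3$, deterministic candidates $\mu_1,\dots,\mu_M\in\mathbb R^n$ and a prior with $\pi_1=1/2$ such that*
$$
\|\mu_1-\mu\|^2=r\rho\sigma^2n,\qquad\max_j\|\mu_j\|^2\le\rho\sigma^2n,
$$
*and*
$$
\liminf_{n\to\infty}\ \mathbb P\Big(\|\hat\mu^{\mathsf{EW}}-\mu\|^2\ge(1-\eta)\rho\sigma^2n\Big)\ge(1-a)\Big(\frac\eta4\Big)^a.
$$
*Consequently,*
$$
K_0(\lambda,\delta)\ge\frac{1-\eta}{(1-\tau\psi(a))_+}\qquad\text{whenever}\quad\delta<(1-a)\Big(\frac\eta4\Big)^a,\tag{2.2}
$$
*and $K_0(\lambda,\delta)>1$ for all $\lambda>0$ and $\delta\in(0,1)$.*

The candidates $\mu_2,\dots,\mu_M$ form a random spherical code of exponential size. Their weights behave like the Gibbs weights of Derrida's random energy model [Der81] in its frozen phase, whose Poisson–Dirichlet description is due to Ruelle [Rue87]. The link between that model and codes goes back to Sourlas [Sou89]. With a probability that does not vanish, one poor candidate receives almost all the weight, so that little averaging takes place.

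The prior has to be nonuniform. For the uniform prior, $\mathcal K(\hat\theta,\pi)\le\log M$, so (A.1) and Lemma A.1(c) with a small $t$ give (2.1) for every $K>1$.

### 2.2. The optimal constant over all confidence levels

**Theorem 2.** *In the GMM, the following statements hold.*

*(i) If $\lambda>0$ and $\lambda\ge3V\sigma^2$, then*
$$
\sup_{0<\delta<1}K_V(\lambda,\delta)=\frac{\lambda}{(\lambda-2\sigma^2)_+}.
$$
*Moreover, under Condition 1 and for any $\omega\in(0,1]$, with probability at least $1-\delta$,*
$$
(1-\tau)\|\hat\mu^{\mathsf{EW}}-\mu\|^2\le\min_{j}\Big\{(1+\omega)\|\hat\mu_j-\mu\|^2+4\sigma^2\operatorname{Tr}(A_j)+\Big(\lambda+\frac{2\sigma^2}\omega\Big)\log\frac2{\delta\pi_j}\Big\}.\tag{2.3}
$$

*(ii) For all $V>0$ and $\lambda>0$,*
$$
\sup_{0<\delta<1}\tilde K_V(\lambda,\delta)=\frac{\lambda}{(\lambda-4\sigma^2)_+}.
$$
*Moreover, under Condition 1, $\tilde\mu^{\mathsf{EW}}$ satisfies (2.3) with $1-2\tau$ in place of $1-\tau$.*

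For $\lambda=64\sigma^2$ and $V\le1$, the constant in (1.2) is $5/3$, whereas the optimal one is $32/31$. For deterministic candidates at the classical temperature $\lambda=4\sigma^2$, the constant one of (1.1) becomes exactly two in deviation.

The theorem also measures the effect of the doubled penalty of [DRXZ14]. A weak oracle inequality holds without it, but at high temperature it halves the excess over one. Montuelle and Le Pennec [MLP18] ask whether the limit $4\sigma^2$ on the temperature in their results is genuine. For Gaussian noise and $V=1$, the answer depends on the penalty. The limit is genuine for Mallows' penalty, while the doubled penalty gives a finite constant at $\lambda=3\sigma^2$.

### 2.3. The optimal constant at a given confidence level

The supremum in Theorem 2 is approached as $\delta\to0$. To describe the dependence on $\delta$, define for $\tau<1$
$$
\alpha=1\wedge\frac{\log(1/\delta)}{\log(1/\tau)},\qquad\kappa=1\vee\frac V4.
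$$

**Theorem 3.** *Fix $V\ge0$. Let $\lambda/\sigma^2\to\infty$, and let $\delta\in(0,1/2]$ depend on $\lambda$ in an arbitrary way. Then*
$$
1-o(1)\le\frac{K_V(\lambda,\delta)-1}{\tau\psi(\alpha)}\le2\kappa+o(1).
$$
*If $\delta\to0$, however slowly, the upper bound improves to $\kappa+o(1)$. In particular, if $V\le4$ and $\delta\to0$, then*
$$
K_V(\lambda,\delta)=1+(1+o(1))\,\frac{2\sigma^2}{\lambda}\,\alpha(2-\alpha).
$$

The range $V\le4$ includes projections, ridge estimators and diagonal filters with entries in $[0,1]$. In this range, for a fixed $\delta\le1/2$, the theorem reads
$$
(4-o(1))\frac{\sigma^2\log(1/\delta)}{\lambda\log(\lambda/\sigma^2)}\le K_V(\lambda,\delta)-1\le(8+o(1))\frac{\sigma^2\log(1/\delta)}{\lambda\log(\lambda/\sigma^2)}.
$$
More generally, the order $\sigma^2/\lambda$ in (1.2) is optimal precisely when $\delta$ is at most a fixed positive power of $\sigma^2/\lambda$.

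We do not close the factor two at fixed $\delta$, or the factor $\kappa$ when $V>4$. The remainder constant $C$ that comes with Theorem 3 is larger than in (2.3), and we have not optimized it. Our lower bounds concern the worst case over families and priors, so a particular family may allow a smaller constant.

## Appendix A. Proofs of the main theorems

By homogeneity, take $\sigma=1$, so that $\lambda=2/\tau$. For $z\in\mathbb R^n$, put
$$
v_k(z)=A_k(\mu+z)+b_k-\mu,\qquad H_k(z)=\langle z,v_k(z)\rangle-\tfrac12\|v_k(z)\|^2,
$$
and let $\theta_k(z)\propto\pi_k\exp(\tau H_k(z)-C_k/\lambda)$. Then $\hat\mu_k-\mu=v_k(\xi)$ and $\hat\theta=\theta(\xi)$. A bar denotes the weighted average $\bar f=\sum_k\theta_kf_k$. We use the following functions of $z$:
$$
m=\bar v,\quad L=\|m\|^2,\quad S=\overline{\|v-m\|^2},\quad h=\langle z,m\rangle,\quad W=\overline{\|Az\|^2},\quad\mathcal K=\mathcal K(\theta,\pi).
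$$
In this appendix they are evaluated at $z=\xi$. Thus $L$ is the loss of the aggregate, and $\overline{\|v\|^2}=L+S$.

The upper bounds start from the next lemma. Its proof is the usual PAC-Bayesian argument, as in [DRXZ14, Lemma A.1], with the Gaussian integrals computed exactly.

**Lemma A.1.** *Assume Condition 1, and fix $x,t>0$ and $a,\omega\in(0,1]$. Each of the following holds with probability at least $1-e^{-x}$:*

*(a) $-2\langle\xi,v_j\rangle\le\omega\|v_j\|^2+\frac2\omega\big(x+\log\frac1{\pi_j}\big)$ for all $j\in[M]$;*

*(b) $2a(h-2\operatorname{Tr}\bar A)\le a^2\tau(L+S)+\lambda(\mathcal K+x)$, provided that $\tau V\le2/3$;*

*(c) $t(h-\operatorname{Tr}\bar A)\le t^2(L+S)+\mathcal K+x$;*

*(d) $W\le2V\operatorname{Tr}\bar A+4V^2(\mathcal K+x)$.*

*Proof.* Let $Z\sim\mathcal N(0,1)$, and let $s,w,y,u$ be real numbers with $q=1-2sy+wy^2>0$. Completing the square gives
$$
\mathbb E\exp\Big(sZ(yZ+u)-\frac w2(yZ+u)^2\Big)=q^{-1/2}\exp\Big(\frac{(s^2-w)u^2}{2q}\Big).
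$$
Diagonalize $A_k$. If $w\ge s^2$ and the matrix on the right below is positive definite, we get
$$
\mathbb E\exp\Big(s\langle\xi,v_k\rangle-\frac w2\|v_k\|^2\Big)\le\det(I_n-2sA_k+wA_k^2)^{-1/2}.
$$
For $(s,w)=(-\omega,\omega^2)$, this is at most one. Markov's inequality and a union bound give (a).

Now suppose that $\mathbb Ee^{X_k}\le1$ for all $k$. Jensen's inequality gives $\bar X-\mathcal K\le\log\sum_k\pi_ke^{X_k}$. Hence $\bar X\le\mathcal K+x$ with probability at least $1-e^{-x}$. We apply this to three choices of $X_k$.

For (b), let $s=a\tau$ and $X_k=s\langle\xi,v_k\rangle-s^2\|v_k\|^2/2-2s\operatorname{Tr}A_k$. Use $w=s^2$ and the inequality $1-u\ge e^{-2u}$ on $[0,2/3]$.

For (c), let $X_k=t\langle\xi,v_k\rangle-t^2\|v_k\|^2-t\operatorname{Tr}A_k$. Use $(s,w)=(t,2t^2)$ and the inequality $1-2u+2u^2\ge e^{-2u}$ for $u\ge0$.

Statement (d) is trivial if $V=0$. Otherwise let $X_k=\|A_k\xi\|^2/(4V^2)-\operatorname{Tr}A_k/(2V)$, and use
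$$
\mathbb Ee^{\|A_k\xi\|^2/(4V^2)}=\det\Big(I_n-\frac{A_k^2}{2V^2}\Big)^{-1/2}\le e^{\operatorname{Tr}(A_k^2)/(2V^2)}\le e^{\operatorname{Tr}A_k/(2V)}.\qquad\square
$$

The vector $\hat\theta$ minimizes $\sum_k\theta_k(\|\xi-v_k\|^2+C_k)+\lambda\mathcal K(\theta,\pi)$ over the simplex. Compare it with the vertices. On the event (a), for either penalty, we obtain
$$
L+S+\bar C+\lambda(\mathcal K+x)\le2h+\Psi,\tag{A.1}
$$
where
$$
\Psi=\min_j\Big\{(1+\omega)\|v_j\|^2+4\operatorname{Tr}A_j+\Big(\lambda+\frac2\omega\Big)\Big(x+\log\frac1{\pi_j}\Big)\Big\}.
$$

### A.1. Proof of Theorem 1

For $\zeta\in(0,1)$, define
$$
\sqrt\rho=\frac{\zeta}{a\tau(1-\zeta^2)},\qquad R_0=-\frac12\log(1-\zeta^2),\qquad r_*=1-\frac{2\zeta}{\sqrt\rho}+\frac{2R_0}{\tau\rho}.
$$
As $\zeta\to0$, we have $r_*\to1-2a\tau+a^2\tau=1-\tau\psi(a)$. Fix $\zeta$ so that $r_*<r$.

Let $N=\lceil e^{nR_0}\rceil$, $M=N+1$ and $\mu_1=(\sqrt{r\rho n},0,\dots,0)$. Draw $\mu_2,\dots,\mu_M$ uniformly on the sphere of radius $\sqrt{\rho n}$, independently of each other and of $\xi$. Give each of them prior mass $1/(2N)$.

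Realize $\xi$ as the first $n$ terms of one infinite Gaussian sequence, and condition on that sequence. Almost surely, $\|\xi\|^2/n\to1$ and $\langle\xi,\mu_1\rangle=o(n)$. The variables
$$
T_k=\frac12\Big(1+\frac{\langle\xi,\mu_k\rangle}{\|\xi\|\sqrt{\rho n}}\Big),\qquad k\ge2,
$$
are then i.i.d., with density proportional to $(t(1-t))^{(n-3)/2}$. Moreover,
$$
\tau H_k=\tau\|\xi\|\sqrt{\rho n}\,(2T_k-1)-\tau\rho n/2.
$$
Apply Lemma C.1 with $p=q=1/2$, $t_0=(1+\zeta)/2$ and $\beta=2\tau\sqrt\rho$. Its rate function satisfies $R(t_0)=R_0$ and $R'(t_0)=2\zeta/(1-\zeta^2)=a\beta$, as required.

The first conclusion of the lemma gives
$$
\max_{k\ge2}\frac{\log\pi_k+\tau H_k}{n}\longrightarrow-R_0+\tau\zeta\sqrt\rho-\frac{\tau\rho}2=-\frac{\tau\rho r_*}2
$$
in probability. On the other hand, $(\log\pi_1+\tau H_1)/n\to-\tau\rho r/2$. Since $r>r_*$, it follows that $\hat\theta_1\to0$ in probability.

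Take $D=4/\eta$ in the second conclusion. With conditional probability at least $(1-a)D^{-a}-o(1)$, some $k\ge2$ has $\hat\theta_k\ge(1-\hat\theta_1)D/(D+1)$. All candidates have norm at most $\sqrt{\rho n}$, so
$$
\|\hat\mu^{\mathsf{EW}}\|\ge(2\hat\theta_k-1)\sqrt{\rho n}.
$$
Since $\big(\frac{D-1}{D+1}\big)^2>1-\frac4D=1-\eta$, the announced bound holds conditionally on the noise. By Fatou's lemma, it holds for the joint law of the noise and the candidates. By Fubini's theorem, for each $n$ some realization of the candidates gives at least the average probability. We fix this realization.

Suppose that $K$ is valid and $\delta<(1-a)(\eta/4)^a$. For large $n$, the event just constructed meets the event (2.1). Hence
$$
(1-\eta)\rho n\le Kr\rho n+C\log(2e).
$$
Let $n\to\infty$ and then $r\downarrow(1-\tau\psi(a))_+$ to get (2.2).

Finally, take $\eta=a\tau/2$ with $a$ small. As $a\to0$, we have $(1-a)(a\tau/8)^a\to1$, so (2.2) applies to any given $\delta<1$. Since $\psi(a)\ge a$, it gives $K_0\ge(1-a\tau/2)/(1-a\tau)>1$. $\square$

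### A.2. Proof of Theorem 2

*Upper bounds.* Take $x=\log(2/\delta)$. For $\hat\mu^{\mathsf{EW}}$, we have $\bar C=4\operatorname{Tr}\bar A$ and $\tau V\le2/3$. Inequality (A.1) and Lemma A.1(b) with $a=1$ give
$$
(1-\tau)(L+S)\le\Psi.\tag{A.2}
$$
For $\tilde\mu^{\mathsf{EW}}$, we have $\bar C=2\operatorname{Tr}\bar A$. Inequality (A.1) and Lemma A.1(c) with $t=\tau$ give $(1-2\tau)(L+S)\le\Psi$. This proves both versions of (2.3), which are trivial when the factor on the left is nonpositive. Letting $\omega\to0$ gives the upper bounds on $K_V$ and $\tilde K_V$.

*Lower bound in (i).* Use $K_V\ge K_0$, and let $a\to1$ and $\eta\to0$ in (2.2).

*Lower bound in (ii).* We prove (2.2) for $\tilde K_V$ with $2\tau$ in place of $\tau$. The same limit then gives the result.

Fix $a,\eta\in(0,1)$ and $r\in[0,1]$ with $r>1-2\tau\psi(a)$. Let $\varepsilon\in(0,1)$ and $0<y\le1\wedge V$. In the construction of section A.1, replace the spherical code by the estimators $\hat\mu_k=y\Pi_kY$, $k\ge2$. Here the $\Pi_k$ are independent, uniformly distributed orthogonal projections of rank $d=\lfloor\varepsilon n\rfloor$.

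Given the noise, the variables $T_k=\|\Pi_k\xi\|^2/\|\xi\|^2$ are i.i.d. with law $\mathrm{Beta}(d/2,(n-d)/2)$, and
$$
\tau H_k-C_k/\lambda=\tau(y-y^2/2)\|\xi\|^2T_k-\tau yd.
$$
We use Lemma C.1 with $p=\varepsilon/2$, $q=(1-\varepsilon)/2$ and $\beta=\tau(y-y^2/2)$. In this case $t_*=\varepsilon$ and $R'(t)=(t-\varepsilon)/(2t(1-t))$. Define $t_0\in(\varepsilon,1)$ by $R'(t_0)=a\beta$. Set $N=\lceil e^{nR(t_0)}\rceil$ and $\rho=y^2t_0$, and choose $\mu_1$ and $\pi$ as before.

The largest value of $(\log\pi_k+\tau H_k-C_k/\lambda)/n$ over $k\ge2$ now converges in probability to $-\tau\rho r_*/2$, where
$$
r_*=1-\frac{2y(t_0-\varepsilon)}\rho+\frac{2R(t_0)}{\tau\rho}.
$$
As $y\to0$,
$$
t_0-\varepsilon\sim2\varepsilon(1-\varepsilon)a\tau y,\qquad R(t_0)\sim\varepsilon(1-\varepsilon)a^2\tau^2y^2,\qquad\rho\sim\varepsilon y^2.
$$
Thus $r_*\to1-2(1-\varepsilon)\tau\psi(a)$. Choose $\varepsilon$ and then $y$ small enough that $r_*<r$. Again $\hat\theta_1\to0$ in probability.

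Among the indices $k\ge2$, the one with the largest weight has the largest $T_k$, and hence the largest $\|\hat\mu_k\|^2=y^2\|\xi\|^2T_k$. This value is $\rho n+o_{\mathbb P}(n)$. The rest of the proof of (2.2), from the choice $D=4/\eta$ onward, therefore applies. $\square$

### A.3. Proof of Theorem 3

Write $\ell=\log(1/\tau)$, and fix $\varepsilon\in(0,1)$.

*Lower bound.* Take $a=(1-\varepsilon)\alpha$ and $\eta=\varepsilon a\tau$. Since $\delta\le1/2$, we have $1/a=O(\ell)$. Therefore, for small $\tau$,
$$
-\log\Big((1-a)\Big(\frac\eta4\Big)^a\Big)\le a\Big(\frac1\varepsilon+\log\frac4{\varepsilon a}+\ell\Big)=(1+o(1))a\ell<\alpha\ell\le\log\frac1\delta.
$$
Thus (2.2) applies, and
$$
K_V-1\ge\tau(\psi(a)-\varepsilon a)\ge(1-\varepsilon)^2\tau\psi(\alpha).
$$
Since $\varepsilon$ is arbitrary, this is the lower bound.

*Upper bound.* Fix an integer $N\ge1$ and $0<\gamma<N/((N+1)\kappa)$, and set
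$$
a=\frac{\log(N/\delta)+\varepsilon}{\gamma\ell}.
$$
We claim that for $\tau$ small enough, uniformly in $\delta$,
$$
K_V(\lambda,\delta)\le\frac1{1-\tau\psi(a\wedge1)}.\tag{A.3}
$$
We may assume that $\tau(1\vee V)\le1/4$. For $a\ge1$, the claim follows from Theorem 2, so assume that $a<1$. Fix $\omega\in(0,1]$, and define $x$ by $7e^{-x}=(1-e^{-\varepsilon/2})\delta$.

We first replace $\Psi$ by a deterministic quantity. As a function of $\xi$, $\sqrt\Psi$ is a minimum of $\sqrt2V$-Lipschitz functions. Gaussian concentration [BLM13, Theorem 5.6] gives $|\sqrt\Psi-\mathbb E\sqrt\Psi|\le2V\sqrt x$ with probability at least $1-2e^{-x}$. On this event, the number $\Phi=(\mathbb E\sqrt\Psi+2V\sqrt x)^2+\tau^{-3}$ satisfies
$$
\Psi\le\Phi\le(1+\omega)\Psi+32V^2x/\omega+\tau^{-3}.\tag{A.4}
$$

Let $\Omega$ be the intersection of this event with five events from Lemma A.1: (a), (b) with parameter $a$, (b) with parameter $1$, (c) with $t=2\tau$, and (d). Then $\mathbb P(\Omega)\ge1-7e^{-x}$. Suppose that $\Omega$ occurs and that
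$$
(1-\tau\psi(a))L>\Phi.\tag{A.5}
$$
In particular $L>\Phi$. We draw three consequences.

First, (A.2) gives $L+S\le(1+2\tau)\Phi$, and hence $S\le2\tau\Phi$.

Second, (A.1) and (c) give
$$
(1-4\tau)(L+S)+2\operatorname{Tr}\bar A+(\mathcal K+x)/\tau\le\Phi.
$$
Hence $2\operatorname{Tr}\bar A+(\mathcal K+x)/\tau\le4\tau\Phi$. Since $4V\le1/\tau$, (d) yields $W\le4V\tau\Phi$.

Third, (A.1), (b) and (A.5) give
$$
2(1-a)(h-2\operatorname{Tr}\bar A)\ge(1-a^2\tau)L-\Phi>2a(1-a)\tau L.
$$
Hence $h-2\operatorname{Tr}\bar A\ge a\tau\Phi$.

Together, these say that $\xi$ belongs to the set $F$ of Proposition B.1. For small $\tau$, that proposition gives
$$
\mathbb P(\xi\in F)\le(N+o(1))\tau^{\gamma a}\le e^{-\varepsilon/2}\delta.
$$
So, with probability at least $1-\delta$, (A.4) holds and (A.5) fails. This shows that $(1+\omega)^2/(1-\tau\psi(a))$ is valid. Letting $\omega\to0$ proves (A.3).

To conclude, observe that $\alpha\le a\wedge1\le B\alpha$, where
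$$
B=\frac1\gamma\Big(1+\frac{\log N+\varepsilon}{\log(1/\delta)}\Big).
$$
As $\psi(u)/u$ is decreasing, (A.3) gives $K_V-1\le B\tau\psi(\alpha)/(1-\tau)$. For general $\delta\le1/2$, take $N=1$, $\gamma$ close to $1/(2\kappa)$ and $\varepsilon$ small. Then $B$ is arbitrarily close to $2\kappa$. If $\delta\to0$, then $B\to1/\gamma$, which can be made arbitrarily close to $\kappa$ by taking $N$ large. $\square$

## Appendix B. The probability of freezing

We keep the notation of Appendix A. On the set $F$ below, the weights are concentrated near their mean $m$, and $m$ is correlated with the noise. Moving the noise a short distance in the direction $-m$ then increases the Gaussian density. We show that few points of $F$ can be moved to the same place.

**Proposition B.1.** *Fix $V\ge0$, an integer $N\ge1$ and $0<\gamma<N/((N+1)\kappa)$. For $a\in(0,1)$ and $\Phi\ge\tau^{-3}$, let*
$$
F=\big\{z:\ L\le(1+2\tau)\Phi,\ \ S\le2\tau\Phi,\ \ W\le4V\tau\Phi,\ \ h-2\operatorname{Tr}\bar A\ge a\tau\Phi\big\}.
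$$
*Then $\mathbb P(\xi\in F)\le(N+o(1))\tau^{\gamma a}$ as $\tau\to0$. The term $o(1)$ is uniform in $a,\Phi,n,M,\mu,\pi$ and in the family satisfying Condition 1.*

*Proof.* All constants and $o(1)$ terms depend only on $V$, $N$ and $\gamma$. Put
$$
\ell=\log(1/\tau),\qquad s=\gamma\ell,\qquad t=\frac s{\tau\Phi}\le\ell\tau^2\le\tau,\qquad G(z)=z-t\,m(z).
$$
The function $H_k$ has gradient $g_k=v_k+A_kz-A_kv_k$. Its Hessian is the constant matrix $2A_k-A_k^2$, of norm $O(1)$. The bounds on $L$, $S$ and $W$ imply that, on $F$,
$$
\overline{\|g\|^2}=O(\Phi),\qquad\|\bar g-(I_n-\bar A)m\|\le\sqrt W+V\sqrt S=O(\sqrt{\tau\Phi}).\tag{B.1}
$$

**Step 1: change of variables.** Since $\nabla\theta_k=\tau\theta_k(g_k-\bar g)$, the Jacobian matrix of $m$ is
$$
\nabla m=\bar A+\tau\,\overline{(v-m)g^\top}.
$$
On $F$, the second term has nuclear norm at most $\tau\big(S\,\overline{\|g\|^2}\big)^{1/2}=O(\tau^{3/2}\Phi)$. Consequently,
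$$
\|t\nabla m\|_*\le t\operatorname{Tr}\bar A+o(1),\qquad\|t\nabla m\|_{\mathsf{op}}=o(1).
$$
If $\|Q\|_{\mathsf{op}}\le1/2$, then $|\det(I_n-Q)|\ge e^{-2\|Q\|_*}$, because the moduli of the eigenvalues of $Q$ sum to at most $\|Q\|_*$. We also have $t^2L=O(\ell^2\tau)=o(1)$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. For $z\in F$, we obtain
$$
\frac{\varphi(G(z))\,|\det\nabla G(z)|}{\varphi(z)}\ge\exp\big(th-2t\operatorname{Tr}\bar A-o(1)\big)\ge e^{as-o(1)}.
$$
The area formula [EG92, Section 3.3] states that
$$
\int_F\varphi(G(z))\,|\det\nabla G(z)|\,dz=\int\varphi(y)\,\#\{z\in F:G(z)=y\}\,dy.
$$
Since $e^{-as}=\tau^{\gamma a}$, it remains to prove that, for small $\tau$, no point has more than $N$ preimages in $F$.

**Step 2: two preimages have very different weights.** Let $z\ne z'$ be points of $F$ with $G(z)=G(z')$. Primes refer to $z'$. Set
$$
u=m'-m,\qquad d=\|u\|^2/\Phi,\qquad J=\mathcal K(\theta,\theta')+\mathcal K(\theta',\theta).
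$$
Then $z'-z=tu$, so $d>0$. Also $d=O(1)$.

Let $f_k=\tau(H_k(z')-H_k(z))$. It differs from $\log(\theta'_k/\theta_k)$ by a constant independent of $k$, so $J=\sum_k(\theta_k'-\theta_k)f_k$. Taylor expansions at $z$ and at $z'$ give
$$
f_k=\frac s\Phi\langle u,g_k\rangle+O(std)=\frac s\Phi\langle u,g_k'\rangle+O(std).\tag{B.2}
$$
Average the first expression under $\theta$ and the second under $\theta'$. By (B.1),
$$
J=\frac s\Phi\big\langle m'-m,\ (I_n-\bar A')m'-(I_n-\bar A)m\big\rangle+o(1).\tag{B.3}
$$

We also need a bound that is linear in $d$. Comparing term by term shows that $\sum_k(\theta_k'-\theta_k)^2/(\theta_k+\theta_k')\le J$. The Cauchy–Schwarz inequality then gives $J^2\le J\sum_k(\theta_k+\theta_k')f_k^2$. By (B.1) and (B.2), it follows that $J\le C\ell^2d$.

For a lower bound on $J$, consider
$$
U_k=\langle u,v_k(z)\rangle=\langle u,v_k(z')\rangle-t\langle u,A_ku\rangle.
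$$
Its means under $\theta'$ and $\theta$ differ by at least $(1-tV)\|u\|^2\ge\|u\|^2/2$. Its standard deviation under either measure is at most
$$
\|u\|\sqrt{2\tau\Phi}+tV\|u\|^2=O(\|u\|\sqrt{\tau\Phi}).
$$
Lemma C.2 and the previous bound yield, for some $c>0$,
$$
2\log(1+cd/\tau)\le J\le C\ell^2d.
$$
The function $d\mapsto d^{-1}\log(1+cd/\tau)$ is decreasing. Thus $d\le\ell^{-2}$ would imply $2\log(1+c/(\tau\ell^2))\le C$, which is false for small $\tau$. Hence $d>\ell^{-2}$, and
$$
J\ge2\log\frac c{\tau\ell^2}=(2-o(1))\ell.\tag{B.4}
$$

**Step 3: counting preimages.** Suppose that distinct points $z_0,\dots,z_N\in F$ have the same image. Write $m_i$ and $\bar A_i$ for the values at $z_i$, and let $m_\circ$ be the arithmetic mean of the $m_i$. Each $\bar A_i$ is positive semidefinite with norm at most $V$, so
$$
-\langle m_i-m_\circ,\bar A_im_i\rangle=\tfrac14\langle m_\circ,\bar A_im_\circ\rangle-\big\|\bar A_i^{1/2}(m_i-\tfrac12m_\circ)\big\|^2\le\tfrac V4\|m_\circ\|^2.
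$$
Using $(N+1)\|m_\circ\|^2\le\sum_i\|m_i\|^2$, we deduce that
$$
\begin{aligned}
\sum_{i,j}\big\langle m_i-m_j,\ &(I_n-\bar A_i)m_i-(I_n-\bar A_j)m_j\big\rangle\\
&=2(N+1)\sum_i\big\langle m_i-m_\circ,(I_n-\bar A_i)m_i\big\rangle\\
&\le2(N+1)\Big(\sum_i\|m_i\|^2+\big(\tfrac V4-1\big)(N+1)\|m_\circ\|^2\Big)\\
&\le2(N+1)^2\kappa(1+2\tau)\Phi.
\end{aligned}
$$
Sum (B.3) and (B.4) over the $N(N+1)$ ordered pairs $i\ne j$. This gives
$$
(2-o(1))N(N+1)\ell\le2(N+1)^2\kappa(1+2\tau)\gamma\ell+o(1).
$$
Thus $N/(N+1)\le\kappa\gamma+o(1)$, which contradicts the choice of $\gamma$ when $\tau$ is small. $\square$

## Appendix C. Technical lemmas

### C.1. The largest weight in a random energy model

The first lemma is a form of the classical stable limit for the partition function of a random energy model. We prove it for the distributions that we need.

**Lemma C.1.** *Let $f_n$ be the density on $(0,1)$ proportional to $t^{p_n}(1-t)^{q_n}$, where $p_n/n\to p>0$ and $q_n/n\to q>0$. Put*
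$$
t_*=\frac p{p+q},\qquad R(t)=p\log\frac{t_*}t+q\log\frac{1-t_*}{1-t}.
$$
*Fix $t_0\in(t_*,1)$, let $N=\lceil e^{nR(t_0)}\rceil$, and let $T_1,\dots,T_N$ be i.i.d. with density $f_n$. Suppose that $\beta_n/n\to\beta>0$ and $a=R'(t_0)/\beta<1$. Then $\max_kT_k\to t_0$ in probability. Moreover, for every $D\ge1$,*
$$
\liminf_{n\to\infty}\ \mathbb P\Big(\exists k:\ e^{\beta_nT_k}>D\sum_{l\ne k}e^{\beta_nT_l}\Big)\ge(1-a)D^{-a}.
$$

*Proof.* By Laplace's method, $n^{-1}\log\mathbb P(T_1>t)\to-R(t)$ on $(t_*,1)$, where $R$ is strictly increasing. Thus $N\mathbb P(T_1>t)$ tends to infinity for $t<t_0$ and to zero for $t>t_0$. This proves the first claim. It also shows that the solution $t_n$ of $N\mathbb P(T_1>t_n)=1$ tends to $t_0$.

Extend $f_n$ by zero, and let $w_n(x)=f_n(t_n+x/\beta_n)/f_n(t_n)$. Then $w_n(x)\to e^{-ax}$ for every $x$. For large $n$, log-concavity of $f_n$ gives $w_n(x)\le e^{-a_nx}$ on $\mathbb R$, where $a_n=-(\log f_n)'(t_n)/\beta_n\to a$.

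Put $Z_k=e^{\beta_n(T_k-t_n)}$. By dominated convergence, for $y>0$,
$$
\Lambda_n(y):=N\mathbb P(Z_1>y)=\frac{\int_{\log y}^\infty w_n}{\int_0^\infty w_n}\longrightarrow y^{-a}.
$$
For large $n$, we also have $\Lambda_n(y)\le2y^{-a_n}\le2(1+y^{-(1+a)/2})$ for all $y>0$. Dominated convergence now gives, for $s>0$,
$$
N\,\mathbb E(1-e^{-sZ_1})=\int_0^\infty se^{-sy}\Lambda_n(y)\,dy\longrightarrow\Gamma(1-a)s^a.
$$
Hence $\Sigma_n=Z_2+\dots+Z_N$ converges in law to a positive variable $\Sigma$ with $\mathbb Ee^{-s\Sigma}=\exp(-\Gamma(1-a)s^a)$.

Since $D\ge1$, at most one index $k$ can satisfy the inequality in the statement. The probability in question is therefore $\mathbb E\Lambda_n(D\Sigma_n)$. The monotone functions $\Lambda_n$ converge locally uniformly on $(0,\infty)$. By Fatou's lemma, the lower limit is at least $D^{-a}\mathbb E\Sigma^{-a}$. Finally,
$$
\mathbb E\Sigma^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}e^{-\Gamma(1-a)s^a}ds=\frac{1-a}{\Gamma(1+a)\Gamma(2-a)}\ge1-a,
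$$
because $\Gamma\le1$ on $[1,2]$. $\square$

### C.2. Divergence between distributions with separated means

The second lemma follows from a known bound on the Hellinger distance in terms of means and variances [Nis20]. We include a short proof.

**Lemma C.2.** *Let $\theta,\theta'$ be positive probability vectors, and let $U\in\mathbb R^M$. Suppose that the means of $U$ under $\theta$ and $\theta'$ differ by $\Delta>0$, and let $\varsigma,\varsigma'$ be its standard deviations. Then*
$$
\mathcal K(\theta,\theta')+\mathcal K(\theta',\theta)\ge2\log\Big(1+\frac{\Delta^2}{(\varsigma+\varsigma')^2}\Big).
$$

*Proof.* Let $\bar U,\bar U'$ be the two means, and let $B=\sum_k\sqrt{\theta_k\theta_k'}$. The vector with entries $(U_k-\bar U)\sqrt{\theta_k}$ has norm $\varsigma$ and is orthogonal to the unit vector $\sqrt\theta$. The component of $\sqrt{\theta'}$ orthogonal to $\sqrt\theta$ has norm $\sqrt{1-B^2}$. Hence
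$$
\Big|\sum_k(U_k-\bar U)\sqrt{\theta_k\theta_k'}\Big|\le\varsigma\sqrt{1-B^2}.
$$
The same holds with $\bar U'$ and $\varsigma'$. Subtracting the two sums gives $\Delta B\le(\varsigma+\varsigma')\sqrt{1-B^2}$, that is, $B^{-2}\ge1+\Delta^2/(\varsigma+\varsigma')^2$. By Jensen's inequality, each of the two divergences is at least $\log B^{-2}$. $\square$
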